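# Sliding, Grazing, and the Finite-Radius Response of Hard-ReLU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU training flow can stay on an activation boundary while gradient descent (GD) with step size $\eta$ crosses it on the order of $1/\eta$ times. Li, Zhou, and Yan expanded the GD endpoint for proposals of size $\eta$ when the flow has only separated transverse crossings. We extend their theorem to paths that also slide, leave a surface tangentially, graze, or cross several surfaces at once. Several surfaces may slide together if they are decoupled. One linear equation and finitely many roundings give the exact number of active GD steps and the first-order endpoint. The remainder is $o(\eta)$ under a nonresonance condition that cannot be dropped. It is $O(\eta^{4/3})$ when one surface slides at a time and its duty cycle has nonzero derivative. The exponent $4/3$ is sharp for piecewise-$C^2$ dynamics. On every fine grid, the prediction holds outside a set of proposals of vanishing measure.

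## 1 Introduction

Which of two initializations at distance $O(\eta)$ ends with the lower validation loss? Li, Zhou, and Yan (2026, Theorem 2) answer this when the training flow meets one activation boundary at a time and passes straight through it. They round each corrected crossing time to a GD step and obtain the endpoint with error $O(\eta^2)$. They leave sliding, grazing, and simultaneous crossings open.

Sliding already occurs in their scalar family of strongly convex risks,

$$\mathcal L(x)=\tfrac12(x-a)^2+\tfrac12(\operatorname{ReLU}(x)+b)^2. \tag{1}$$

They treat $b<a$. For $0<a<b$, both update fields point toward zero. The flow reaches zero and stops, while GD alternates between the two sides. Section 4 computes the endpoint in this case.

Rounding each crossing in turn no longer works. There are about $1/\eta$ crossings, and they cannot be expected to share a positive rounding margin. The order of the active and inactive steps also matters, because the two updates do not commute. Each exchange costs only $O(\eta^2)$, but the total effect is as large as the proposal.

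We therefore predict the *number* of active steps. Along the boundary, GD is close to a circle rotation with a slowly changing angle. Its equidistribution determines the average effect of the ordering and limits the number of steps whose masks are uncertain.

Theorem 2 gives the counts and the endpoint, and contains the expansion of Li et al. as a special case. Proposition 1 gives conditions for its structural hypotheses in shallow ReLU networks. Corollary 3 identifies a range of radii whose slope can differ from both automatic differentiation (AD) and flow sensitivity. Proposition 4 proves sharpness.

## 2 From a sliding path to GD steps

**The training run.** Let the guards $g_1,\dots,g_S$ and the fields $f_\sigma$, $\sigma\in\{0,1\}^S$, be $C^2$ on $\mathbb R^d$. Only their values near the reference path matter. Put $\eta=T/N$, $\tau_k=k\eta$, and

$$\theta_{k+1}=\theta_k+\eta f_{\sigma_k}(\theta_k),\qquad \theta_0=x_0+\eta z,\qquad \Theta_{\eta,T}(\theta_0)=\theta_N .$$

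Guard $s$ is *active*, $\sigma_{k,s}=1$, if $g_s(\theta_k)>0$. It is inactive if $g_s(\theta_k)<0$. Either bit is allowed at zero. Write $n_s=\nabla g_s$.

**Decoupled guards.** Take a set $\mathcal A$ of guards and fix all other bits. Let $f_0$ be the field whose bits in $\mathcal A$ are zero. We call $\mathcal A$ *decoupled* at a point if, at that point,

$$f_\sigma=f_0+\sum_{s\in\mathcal A}\sigma_s\Delta_s,\qquad \beta_s:=-n_s^\top\Delta_s>0,\qquad n_s^\top\Delta_{s'}=0\quad(s\ne s').$$

A single attracting surface is always decoupled. Let $\Delta$ have columns $\Delta_s$, and let $L$ have rows $\ell_s^\top=n_s^\top/\beta_s$. Then $L\Delta=-I$.

**The reference path.** Let $x(t)$ be continuous, with knots $0=t_0<\dots<t_m<t_{m+1}=T$ and $x_j=x(t_j)$.

**(S) Segments.** On $(t_i,t_{i+1})$, the guards in a possibly empty *sliding set* $\mathcal A_i$ vanish along $x$, and the others are nonzero. For $i=m$ this also holds at $T$. On the closed segment, $\mathcal A_i$ is decoupled and

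$$\dot x=f_0+\Delta\alpha,\qquad \alpha=Lf_0 .$$

The *duty cycles* $\alpha_s$ lie in $(0,1)$ on the closed segment, except for a released guard at its release time, defined below.

Let $\mathcal B_j$ be the set of guards vanishing at $x_j$. The knot $t_0$ is a junction, and each of $t_1,\dots,t_m$ is a junction or a tangency.

**(J) Junctions.** We have $n_s^\top\dot x(t_j^+)\ne0$ for $s\in\mathcal B_j\setminus\mathcal A_j$. If $j\ge1$, we also have $n_s^\top\dot x(t_j^-)\ne0$ for $s\in\mathcal B_j\setminus\mathcal A_{j-1}$. Freeze the fields, the normals, and the bits outside $\mathcal B_j$ at $x_j$. The inclusion

$$\xi'(u)\in\operatorname{conv}\{f_\sigma(x_j):(2\sigma_s-1)\,n_s^\top\xi(u)\ge0\ \text{ for all } s\in\mathcal B_j\},\qquad \xi(0)=0, \tag{2}$$

has $\xi(u)=u\dot x(t_j^+)$ as its only solution on $[0,1]$.

**(T) Tangencies.** We have $\mathcal B_j=\mathcal A_j\cup\{s\}$ with $s\notin\mathcal A_j$, and this set is decoupled at $x_j$. Just after $t_j$, $g_s(x(t))\le-c_0(t-t_j)^2$ for some $c_0>0$. One of the following holds.

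- *Graze:* $\mathcal A_{j-1}=\mathcal A_j$, and the same inequality holds just before $t_j$.
- *Release:* $\mathcal A_{j-1}=\mathcal B_j$, $\alpha_s(t_j)=0$, and $\dot\alpha_s(t_j)<0$.

**(N) Nonresonance.** On each sliding segment, $\{t:h\cdot\alpha(t)\in\mathbb Z\}$ has measure zero for every nonzero integer vector $h$.

Junctions include ordinary crossings, simultaneous crossings, entry into sliding, crossings during sliding, and initialization on a boundary. The sign in (T) is a convention, since the guards can be reoriented after each junction. For one analytic duty cycle, (N) excludes only a rational constant.

**Shallow networks.** Consider

$$\mathcal L(\theta)=\sum_i\phi_i\Big(b+\sum_r a_r\operatorname{ReLU}(w_r^\top u_i)\Big),\qquad \phi_i\in C^3,\quad u_i\ne0 .$$

The guards are $g_{ir}=w_r^\top u_i$, and the fields are the negative regional gradients. Put $\lambda_{ir}=a_r\phi_i'$.

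**Proposition 1 (Network hypotheses).** *A set of vanishing guards with $\lambda_{ir}>0$ is decoupled if the examples belonging to any one unit are mutually orthogonal. In particular, one example per unit suffices. Given (S) and the speed conditions in (J), uniqueness in (2) holds in each of these cases:*

*(a) $j\ge1$ and exactly one guard in $\mathcal B_j$ was not sliding before $t_j$;*

*(b) $\lambda_s\ge0$ for all $s\in\mathcal B_j$;*

*(c) for each $s\in\mathcal B_j$, all frozen fields give $n_s^\top f_\sigma(x_j)$ the same strict sign.*

## 3 Predicting the number of active steps

The prediction carries a scaled error $V(t)\in\mathbb R^d$ and one clock $c_s(t)$ for each sliding guard. Fix an integer window length $M$. Ceilings act componentwise.

**Along a segment.** With sums over the sliding bits, define along $x(t)$

$$\pi_\sigma=\prod_s\alpha_s^{\sigma_s}(1-\alpha_s)^{1-\sigma_s},\qquad A=\sum_\sigma\pi_\sigma Df_\sigma,\qquad \Gamma=A\Delta-\dot\Delta .$$

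Solve $\dot c=\alpha/\eta$ and

$$\dot V=A\big(V-\tfrac12\dot x\big)+\Gamma\big(LV-\alpha+\tfrac12\mathbf 1\big)-\tfrac12\sum_\sigma\pi_\sigma Df_\sigma\,\Delta(\sigma-\alpha). \tag{3}$$

The corrected clock and its rounding term are

$$\chi=c+LV-\alpha,\qquad \mathcal R=\Delta\big(\lceil\chi\rceil-c\big).$$

For one sliding guard, $\Gamma=Df_0\,f_1-Df_1\,f_0$ is the bracket of the two fields.

**At a junction.** Set $k^\pm=\lceil t_j/\eta\rceil\pm M$ and

$$\xi_{k^-}=(k^--t_j/\eta)\,\dot x(t_j^-)+V(t_j^-)+\mathcal R(\tau_{k^-}).$$

For $j=0$, use $k^-=0$ and $\xi_0=z$ instead. For $k^-\le k<k^+$, iterate $\xi_{k+1}=\xi_k+f_\sigma(x_j)$, with $\sigma_s=\mathbf 1[n_s^\top\xi_k>0]$ for $s\in\mathcal B_j$. Restart with

$$V(t_j^+)=\xi_{k^+}-(k^+-t_j/\eta)\,\dot x(t_j^+),\qquad c(\tau_{k^+})=0 .$$

**At a tangency.** The clocks of $\mathcal A_j$ continue. With incoming values at $t_j$ on the right, set

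$$V(t_j^+)=V+\Delta_s\cdot\begin{cases}\lceil\chi_s\rceil-c_s&\text{at a release},\\ \max\{0,\lceil\ell_s^\top V\rceil\}&\text{at a graze}.\end{cases} \tag{4}$$

**At the endpoint.** Put $e_N(z)=V(T)+\mathcal R(T)$.

Each evaluated $\lceil\chi_s\rceil$ predicts the number of active steps of guard $s$ since the last window. The integer in the graze rule predicts the number of active steps near that graze. On the remaining steps outside the windows, a nonsliding guard is predicted to have its reference sign.

The *margin* $\mu_N(z)$ is the minimum of the distances from the evaluated ceiling arguments to $\mathbb Z$ and the values $|n_s^\top\xi_k|$ tested in the windows. The number of tests does not grow with $N$.

**The error scale.** Write $\|u\|_{\mathbb T}=\operatorname{dist}(u,\mathbb Z)$, $|h|=\max_s|h_s|$, and $\rho(h)=\prod_s\max(1,|h_s|)$. For a sliding segment, put

$$\mathcal E_i=\min_{H\in\mathbb N,\;H\le1/\eta}\Bigg\{\frac1H+\sum_{0<|h|\le H}\frac1{\rho(h)}\bigg(\sqrt{|h|\eta}+\int_{t_i}^{t_{i+1}}\frac{|h|\eta\,dt}{\|h\cdot\alpha(t)\|_{\mathbb T}^2+|h|\eta}\bigg)\Bigg\}.$$

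Put $\mathcal E_i=0$ on the other segments, and

$$\varepsilon_\eta=\eta+\sqrt\eta\,\mathbf 1[\text{a tangency occurs}]+\sum_i\mathcal E_i .$$

**Theorem 2 (Critical-scale response through sliding and grazing).** *Assume (S), (J), (T), and (N), and let $K\subset\mathbb R^d$ be compact. For every sufficiently large fixed $M$, there are $C_1,C_2$ such that the following hold on all sufficiently fine grids.*

*(i) Let $z\in K$ and $\mu_N(z)\ge C_1\varepsilon_\eta$. Then GD executes the predicted masks in every junction window, every guard has exactly the predicted number of active steps, and*

$$\big\|\Theta_{\eta,T}(x_0+\eta z)-x(T)-\eta e_N(z)\big\|\le C_2\,\eta\,\varepsilon_\eta. \tag{5}$$

*(ii) For every $\mu>0$, the set $\{z\in K:\mu_N(z)<\mu\}$ has measure at most $C_2\mu$. With no margin assumption, the integral over $K$ of the left side of (5) is $O(\eta\varepsilon_\eta)$.*

*(iii) The remainder has the following orders.*

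| Reference path | $\eta\varepsilon_\eta$ |
|---|---|
| No sliding or grazing, simultaneous crossings allowed | $\eta^2$ |
| Grazing, no sliding | $O(\eta^{3/2})$ |
| At most one sliding guard at a time, with $\dot\alpha\ne0$ on closed sliding segments | $O(\eta^{4/3})$ |
| Any path satisfying the hypotheses | $o(\eta)$ |

**Recovering separated crossings.** Without sliding, (3) is the smooth Euler error equation $\dot V=Df\,V-\tfrac12Df\,f$. At a single crossing from $f^-$ to $f^+$, the frozen orbit first changes side at

$$k_j=\big\lceil t_j/\eta-n^\top V(t_j^-)/(n^\top f^-)\big\rceil .$$

Hence $V(t_j^+)=V(t_j^-)-(f^+-f^-)(k_j-t_j/\eta)$. This is the recursion of Li et al., with the same regularity and remainder order and a comparable margin.

**An isolated sliding episode.** Suppose nothing slides before $t_j$, and one guard arrives from its negative side and starts sliding. If $p$ frozen steps are active, the junction adds $\gamma\Delta$ to $V$, where $\gamma=p-(k^+-t_j/\eta)\alpha(t_j)$. The function $\Delta(t)$ solves the homogeneous part of (3), and $L\Delta=-1$. We can therefore transfer $\gamma$ from $V$ to the clock.

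Up to $O(\eta)$ in the ceiling arguments and in $e_N$, this amounts to continuing $V$ without a jump and starting the clock at $t_j$. With that convention, an episode released at $t_{j+1}$ contains

$$\Big\lceil\frac1\eta\int_{t_j}^{t_{j+1}}\alpha\,dt+\ell^\top V(t_{j+1}^-)\Big\rceil$$

active steps. Thus the rounded crossing time is replaced by a rounded occupation time.

## 4 Which slope does a small proposal see?

Let $J_{\rm AD}$ and $J_{\rm cell}$ be the values at $T$ of the continuous solutions of

$$\dot J=AJ\qquad\text{and}\qquad\dot J=(A+\Gamma L)J,\qquad J(0)=I .$$

They agree when nothing slides.

**Corollary 3 (An intermediate radius).** *In Theorem 2, let $q$ be $C^2$ near $x(T)$, $Q_\eta=q\circ\Theta_{\eta,T}$, $\|v\|=1$, and $0<\zeta\le1$. For $z\in K$ outside a set of measure $O(\zeta+\varepsilon_\eta)$, the AD product at $\theta_0=x_0+\eta z$ is $J_{\rm AD}+O(\varepsilon_\eta)$, while*

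$$\frac{Q_\eta(\theta_0+\zeta\eta v)-Q_\eta(\theta_0-\zeta\eta v)}{2\zeta\eta}=\nabla q(x(T))^\top J_{\rm cell}\,v+O(\varepsilon_\eta/\zeta).$$

For $\varepsilon_\eta\ll\zeta\ll1$, most pairs of proposals have equal counts. Their steps can still occur in different orders, and $\Gamma L$ records that effect.

**Three slopes in the scalar risk.** Take (1) with $\alpha=a/b\in(0,1)$ irrational, $x_0<0$, and $t_1=\log(1-x_0/a)<T$. During sliding, $\Delta=-b$, $A=-(1+\alpha)$, and $\Gamma=a+b$. In the convention for an isolated episode, (3) gives

$$V(T)=e^{-t_1}z+\tfrac12at_1+\tfrac12b(1-2\alpha-\alpha^2)(T-t_1).$$

With braces denoting fractional parts, proposals with the required margin satisfy

$$\Theta_{\eta,T}(x_0+\eta z)=\eta\Big(a-b\Big\{\alpha-\frac{\alpha(T-t_1)}\eta-\frac{V(T)}b\Big\}\Big)+o(\eta).$$

The AD limit is $e^{-t_1-(1+\alpha)(T-t_1)}$. The intermediate slope is $e^{-t_1}$. The flow derivative is zero.

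## 5 An exact lattice-point example

On $\mathbb R^3$, take $T=1$, $x_0=0$, and

$$g(X)=\Phi(X_1)-X_2,\qquad f_\sigma(X)=(1,\sigma,X_2).$$

If $\Phi(0)=0$ and $0<\Phi'<1$, the flow slides with $\alpha=\Phi'$. GD traces a staircase along the graph of $\Phi$, and its third coordinate counts the lattice points below that graph. Let $r_N$ be the third coordinate of the remainder in (5).

**Proposition 4 (Sharpness).**

*(a) There is $\Phi\in C^2$ with $\Phi(0)=0$, $0<\Phi'<1$, and $\Phi''>0$ on $[0,1]$ for which the following holds. At $z=(0,\frac18,0)$, infinitely many grids have $\mu_N(z)\ge\frac18$ and $|r_N|\ge\eta^{4/3}/\log N$.*

*(b) For $\Phi(t)=-(t-\frac12)^2$ the path grazes. At $z=(0,-\frac12,0)$, the margin is $\frac12$ and $r_N=\eta^{3/2}/\sqrt2+O(\eta^2)$.*

*(c) For $\Phi(t)=t/2$, only (N) fails. At $z=(0,\frac18,0)$, the margin is at least $\frac18$ and $r_N=-\eta/8+O(\eta^2)$.*

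Thus neither $4/3$ nor $3/2$ can be increased in Theorem 2, and (N) cannot be removed.

## 6 Related work

**Finite responses at crossings.** The scaling $x_0+\eta z$, the bias-corrected clock, and the recursive margin are due to Li et al. (2026). The first-order error caused by a field jump is classical; see the survey of Dieci and Lopez (2012). Stewart and Anitescu (2010) show that differentiated discretizations can miss the flow sensitivity. Burden et al. (2016) differentiate continuous flows through simultaneous crossings.

**Discretized sliding.** The reference path is a solution in the sense of Filippov (1988). Strengthened one-sided Lipschitz conditions give first-order approximation bounds (Lempio and Silin, 1996; Baier and Farkhi, 2023). Theorem 2 computes the coefficient of the first-order term. Dieci and Elia (2015) and Jeffrey et al. (2016) study Euler's method near intersecting surfaces. The latter use the frozen piecewise-constant system and find erratic sliding velocities under general coupling. Our weights $\pi_\sigma$ are the canopy weights described there.

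**Quantization and lattice points.** The normal recursion during sliding is a first-order sigma-delta modulator. For a prescribed input, Güntürk (2004) uses discrepancy and exponential sums to obtain error exponents approaching $4/3$. We borrow that approach. Here the input also depends on all earlier switching decisions, and Lemma 10 controls this feedback. The exponent comes from van der Corput's lattice-point bound (see Huxley, 1996). Proposition 4(a) adapts the idea of Jarník's (1926) convex curves with many lattice points.

## 7 Discussion and limitations

The theorem does not cover coupled sliding, such as one unit sliding on two nonorthogonal examples. It also excludes repelling surfaces and a growing number of knots. The window length and mesh threshold come partly from compactness, so they are not numerical certificates.

The examples in Proposition 4 are general fields, as the theorem permits, and are not gradients. For smoother guards, a better rate may hold. Section 5 ties that question to lattice-point problems of Gauss circle type.

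## Guide to the appendix

Appendix A proves $O(\eta)$ state accuracy without any margin. Appendix B averages the sliding steps. Appendix C proves Theorem 2 and Corollary 3. Appendices D and E prove Propositions 1 and 4.

All statements concern sufficiently fine grids. Constants never depend on $N$ or on $z\in K$. Those in Appendix A are also independent of $M$.

## A State consistency on segments and at knots

Put $E_k=(\theta_k-x(\tau_k))/\eta$. Step $k$ is *regular* if $[\tau_k,\tau_{k+1}]$ contains none of $t_0,\dots,t_m$ and every nonsliding bit has its reference value. A *run* is a block of consecutive regular steps, together with its initial and final states.

On a run, $\sigma_k$ denotes the sliding bits, and coefficients are evaluated at $\tau_k$. Let $\bar\alpha_k$ be the mean of $\alpha$ on $[\tau_k,\tau_{k+1}]$. Given an initial value of $U$, define

$$y_k=LE_k,\qquad w_k=\alpha-y_k,\qquad U_{k+1}=U_k+\sigma_k-\bar\alpha_k,\qquad V_k=E_k-\Delta U_k .$$

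Since $L\Delta=-I$, we have $U_k=LV_k-y_k$. On each closed segment, $x$ and $\Delta$ are $C^2$ in time, while $L$, $\alpha$, and $Df_\sigma(x)$ are $C^1$.

### A.1 Regular steps

**Lemma 5 (One step).** *On a run with $\|E_k\|\le R$,*

$$E_{k+1}=E_k+\Delta(\sigma_k-\bar\alpha_k)+\eta\big(Df_{\sigma_k}E_k-\tfrac12A\dot x\big)+O_R(\eta^2), \tag{6}$$

$$y_{k+1}=y_k+\alpha-\sigma_k+O_R(\eta),\qquad g_s(\theta_k)=\eta\beta_s\big(y_{k,s}+O_R(\eta)\big) \tag{7}$$

*for sliding $s$. If the initial $U$ is also bounded, then $U_k$ and $V_k$ stay bounded, and*

$$V_{k+1}=V_k+\eta F(\tau_k,V_k,y_k,\sigma_k)+O(\eta^2), \tag{8}$$

*where*

$$F(t,V,y,\sigma)=Df_\sigma\big[V+\Delta(LV-y)\big]-\tfrac12A\dot x-\dot\Delta(LV-y+\sigma-\alpha).$$

*Proof.* Taylor's formula gives

$$f_\sigma(\theta_k)=f_0+\Delta\sigma+\eta Df_\sigma E_k+O_R(\eta^2).$$

Integrating $\dot x=f_0+\Delta\alpha$ over the step gives

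$$\frac{x(\tau_{k+1})-x(\tau_k)}\eta=f_0+\Delta\bar\alpha_k+\frac\eta2\big(Df_0\dot x+\dot\Delta\alpha\big)+O(\eta^2).$$

Differentiate $f_\sigma=f_0+\Delta\sigma$ along the path and average with weights $\pi_\sigma$. This shows that the last parenthesis is $A\dot x$, and proves (6). Applying $L$ and expanding $g_s$ about $x(\tau_k)$ gives (7).

By (6),

$$V_{k+1}-V_k=\eta\big(Df_{\sigma_k}E_k-\tfrac12A\dot x\big)-\big(\Delta(\tau_{k+1})-\Delta(\tau_k)\big)U_{k+1}+O(\eta^2).$$

Here $U_{k+1}=LV_k-y_k+\sigma_k-\alpha+O(\eta)$, so Gronwall's inequality bounds $V_k$ and $U_k$. Substituting this expression and $E_k=V_k+\Delta(LV_k-y_k)$ gives (8). ∎

Call a state *trapped* if every component of $w_k$ lies in $[-C\eta,1+C\eta]$, for a constant $C$.

**Lemma 6 (Stability and trapping).** *For each $R$ there are $R'$ and $M'$ with the following property. A run starting with $\|E_{k_0}\|\le R$ satisfies $\|E_k\|\le R'$ throughout. If it starts in the first half of its segment, its states are trapped from index $k_0+M'$ onward.*

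*Proof.* Stop the run when $\|E_k\|$ first exceeds a value $R'$ to be chosen. Fix a sliding component and omit its index. By (7),

$$w_{k+1}=w_k-\alpha+\sigma_k+O(\eta)=\sigma_k-y_k+O(\eta).$$

The sign test in (7) then gives, with $C=C(R')$,

$$\begin{aligned}-C\eta&\le w_{k+1}\le w_k-\alpha+C\eta&&\text{if }\sigma_k=0,\\ w_k+1-\alpha-C\eta&\le w_{k+1}\le1+C\eta&&\text{if }\sigma_k=1.\end{aligned}$$

Thus $d_k=\operatorname{dist}(w_k,[-C\eta,1+C\eta])$ satisfies

$$d_{k+1}\le\big(d_k-\min(\alpha,1-\alpha)+C\eta\big)_+. \tag{9}$$

The minimum is bounded below away from a release. Just before a release at $t_j$, it is at least a positive constant times $t_j-\tau_k$. Hence $d_k$ can increase on only $O_{R'}(1)$ steps, by $O_{R'}(\eta)$ in total. On fine grids, $y_k$ therefore has a bound independent of $R'$.

Put $\Pi=I+\Delta L$, so that $\Pi\Delta=0$ and $E_k=\Pi E_k-\Delta y_k$. By (6), one step changes $\Pi(\tau_k)E_k$ by at most

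$$C'\eta(1+\|E_k\|)+O_{R'}(\eta^2),$$

where $C'$ is independent of $R'$. Gronwall's inequality now bounds $E_k$ independently of $R'$ on fine grids. Choose $R'$ above this bound, so that the stop never occurs.

If the run starts in the first half of the segment, (9) brings $d_k$ to zero within a bounded number of steps. It remains $O(\eta)$ afterwards. ∎

An irregular step changes $E_k$ by a bounded amount. Lemma 6 therefore gives constants $R_n$ such that, for each fixed $n$,

$$\|E_k\|\le R_n\quad\text{as long as at most $n$ irregular steps have occurred.} \tag{10}$$

### A.2 Passage through a tangency

At a tangency of guard $s$, the columns $\Delta_{s'}$ and duty cycles $\alpha_{s'}$ for $s'\in\mathcal A_j$ have the same formulas on both sides of $t_j$. They and $\dot x$ are therefore Lipschitz across $t_j$. In the next lemma, $U_k$ and $V_k$ are formed from $\mathcal A_j$ alone, and $\Delta_s,\ell_s,\beta_s$ are evaluated at $t_j$.

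**Lemma 7 (Tangential passage).** *Fix $\Lambda$ and $p$. Let $t_j-\Lambda\sqrt\eta\le\tau_{k_0}\le t_j$, with $\tau_{k_0}\ge t_j-\eta$ at a release. Suppose $E_{k_0}$ and $U_{k_0}$ are bounded. Let $p_k$ count the steps in $[k_0,k)$ on which $s$ is active. While $p_k\le p$ and $\tau_k\le t_j+\Lambda\sqrt\eta$,*

$$V_k=V_{k_0}+p_k\Delta_s+O(\sqrt\eta), \tag{11}$$

$$\frac{g_s(\theta_k)}{\eta\beta_s}=\frac{g_s(x(\tau_k))}{\eta\beta_s}+\ell_s^\top V_{k_0}-p_k+O(\sqrt\eta). \tag{12}$$

*Proof.* Here $\theta_k=x_j+O(\sqrt\eta)$, so guards outside $\mathcal B_j$ keep their signs. At most $p+2$ steps are irregular. Lemmas 5 and 6 therefore bound $E_k$ and $U_k$.

Each of the $O(\eta^{-1/2})$ regular steps has $s$ inactive and changes $V_k$ by $O(\eta)$. On an irregular step,

$$E_{k+1}-E_k=f_{\sigma_k}(x_j)-\dot x(t_j)+O(\sqrt\eta).$$

Decoupling at $x_j$ turns this into $V_{k+1}-V_k=\sigma_{k,s}\Delta_s+O(\sqrt\eta)$. Summing proves (11).

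For (12), expand $g_s$ about $x(\tau_k)$ and insert $E_k=V_k+\Delta U_k$. Then use $\ell_s^\top\Delta_s=-1$ and $\ell_s^\top\Delta(\tau_k)=O(\sqrt\eta)$. ∎

### A.3 The whole path

**Lemma 8 (Finitely many irregular steps).** *Uniformly for $z\in K$, both $\max_k\|E_k\|$ and the number of irregular steps are bounded. Every irregular step occurs within time $O(\eta)$ of a junction or $O(\sqrt\eta)$ of a tangency.*

*Proof.* Induct over the knots. Suppose at most $n$ irregular steps precede the midpoint of segment $j-1$, and let $k_0$ be the next one. For $j=0$, take $n=k_0=0$. In either case $\tau_{k_0}\le t_j$.

By (10), an incorrect nonsliding bit at $k_0$ requires $|g_s(x(\tau_{k_0}))|=O(\eta)$. Hence $t_j-\tau_{k_0}$ is $O(\eta)$ at a junction and $O(\sqrt\eta)$ at a graze. At a release it is at most $\eta$, because all incoming nonsliding guards stay away from zero.

*Junction.* We have $\theta_{k_0}=x_j+O(\eta)$. We claim that there are $M_1$ and $a>0$ such that every guard outside $\mathcal A_j$ has its outgoing sign at $\theta_{k_0+l}$ whenever $M_1\le l\le a/\eta$.

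Otherwise, there are counterexamples with $l\to\infty$ and $l\eta\to0$. Interpolate the iterates linearly and consider

$$u\longmapsto\frac{\theta_{k_0+ul}-x_j}{l\eta},\qquad 0\le u\le1 .$$

These paths are uniformly Lipschitz, so a subsequence converges uniformly to a path $\xi$ with $\xi(0)=0$. If $n_s^\top\xi(u)\ne0$, then bit $s$ eventually agrees with that sign on a neighborhood of $u$. Difference quotients of $\xi$ near $u$ thus lie in the convex set in (2). So $\xi$ solves (2), and $\xi(1)=\dot x(t_j^+)$.

It follows that $g_s(\theta_{k_0+l})/(l\eta)\to n_s^\top\dot x(t_j^+)\ne0$ for $s\in\mathcal B_j\setminus\mathcal A_j$. Guards outside $\mathcal B_j$ keep their signs by continuity. This contradiction proves the claim.

Only boundedly many irregular steps therefore precede time $t_j+a/2$, where we take $a$ small. From there to the next midpoint, the nonsliding guards are bounded away from zero along $x$. Then (10) excludes further irregular steps.

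*Tangency.* Apply Lemma 7 with $U_{k_0}=0$, $p=\lceil\|\ell_s\|R_n\rceil+1$, and any large fixed $\Lambda$. Since $g_s(x(\tau_k))\le0$, equation (12) makes the guard negative whenever $p_k=p$. At most $n+p+2$ irregular steps thus precede $t_j+\Lambda\sqrt\eta$.

This number is independent of $\Lambda$. Choose $\Lambda$ so that $c_0\Lambda^2>R_{n+p+2}\sup\|\nabla g_s\|$, with the supremum taken near the path. Then (T) and (10) exclude further irregular steps up to the next midpoint.

After the last midpoint, all nonsliding guards stay away from zero, so (10) completes the proof. ∎

## B Averaging the sliding steps

### B.1 Equidistribution of the predicted clocks

We use the Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21). For $n$ points $\psi_k\in\mathbb R^r/\mathbb Z^r$, any box $B$, and any integer $H\ge1$,

$$\big|\#\{k:\psi_k\in B\}-n|B|\big|\le C_r\Big(\frac nH+\sum_{0<|h|\le H}\frac1{\rho(h)}\Big|\sum_ke^{2\pi ih\cdot\psi_k}\Big|\Big).$$

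**Lemma 9 (Discrepancy).** *On segment $i$, with $r\ge1$ sliding guards, let*

$$\psi_k=b(\tau_k)-\eta^{-1}\int_{t_i}^{\tau_k}\alpha\,dt,$$

*where $b$ has a uniformly bounded Lipschitz constant. For every interval $I$ of indices in the segment and every box $B$,*

$$\eta\,\big|\#\{k\in I:\psi_k\in B \bmod 1\}-|I||B|\big|\le C\mathcal E_i .$$

*Under (N), $\mathcal E_i\to0$. If $r=1$ and $\dot\alpha\ne0$ on the closed segment, then $\mathcal E_i=O(\eta^{1/3})$.*

*Proof.* Fix $h\ne0$ with $\gamma^2=|h|\eta\le1$. Put

$$\omega_k=e^{2\pi ih\cdot\psi_k},\qquad d_k=\frac{\omega_{k+1}}{\omega_k}-1,\qquad m_k=\frac{\overline{d_k}}{|d_k|^2+\gamma^2}.$$

Then $|m_k|\le1/(2\gamma)$, and

$$\omega_k=m_k(\omega_{k+1}-\omega_k)+\frac{\gamma^2\omega_k}{|d_k|^2+\gamma^2}. \tag{13}$$

For $t\in[\tau_k,\tau_{k+1}]$, both $d_k$ and $d_{k+1}$ lie within $C\gamma^2$ of $e^{-2\pi ih\cdot\alpha(t)}-1$. On that disc, $|d|^2+\gamma^2$ is comparable to $\|h\cdot\alpha(t)\|_{\mathbb T}^2+\gamma^2$. The real derivative of $d\mapsto\bar d/(|d|^2+\gamma^2)$ has norm at most $3/(|d|^2+\gamma^2)$. Hence $|m_{k+1}-m_k|$ and the last term of (13) are both at most

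$$\frac{C\gamma^2}{\|h\cdot\alpha(t)\|_{\mathbb T}^2+\gamma^2}.$$

Sum (13) by parts, bounding the final two terms of the original sum trivially. Since $\eta/\gamma\le\gamma$, we obtain

$$\eta\Big|\sum_{k\in I}\omega_k\Big|\le C\gamma+C\int_{t_i}^{t_{i+1}}\frac{\gamma^2\,dt}{\|h\cdot\alpha\|_{\mathbb T}^2+\gamma^2}.$$

The Erdős–Turán–Koksma inequality proves the first claim.

Under (N), the integral tends to zero for each fixed $h$, by dominated convergence. Thus $\limsup\mathcal E_i\le1/H$ for every $H$.

If $r=1$ and $|\dot\alpha|\ge c_0>0$, the substitution $u=|h|\alpha(t)$ bounds the integral by

$$\frac1{c_0|h|}\int_0^{|h|}\frac{\gamma^2\,du}{\|u\|_{\mathbb T}^2+\gamma^2}\le\frac{\pi\gamma}{c_0}.$$

So $\mathcal E_i\le1/H+C\sqrt{H\eta}$. Take $H=\lceil\eta^{-1/3}\rceil$. ∎

A monomial $\prod_s\{\psi_s\}^{j_s}$ is an average of indicators of boxes. In the sum $\eta\sum_{k\in I}$, it can therefore be replaced by its mean on the torus with error $O(\mathcal E_i)$. By summation by parts, the same holds after multiplication by a bounded Lipschitz function of $\tau_k$.

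### B.2 Feedback from the actual masks

**Lemma 10 (Averaging).** *Consider a run starting at $k_0$ whose states are trapped and whose errors $E_k$ are bounded. Suppose $U_k=\kappa_k-c(\tau_k)$, where $\kappa_k$ is an integer vector and $\dot c=\alpha/\eta$. Let $V$ be a bounded solution of (3) with $V_{k_0}-V(\tau_{k_0})=O(\varepsilon_\eta)$. Then, throughout the run,*

$$V_k-V(\tau_k)=O(\varepsilon_\eta),\qquad -C\varepsilon_\eta\le\kappa_{k,s}-\chi_s(\tau_k)\le1+C\varepsilon_\eta, \tag{14}$$

$$\eta\sum_{k_0\le l<k}\big(Df_{\sigma_l}(\theta_l)-A(\tau_l)\big)=O(\varepsilon_\eta). \tag{15}$$

*Proof.* Without sliding, this follows from (8) and Gronwall's inequality. Otherwise define the predicted normal coordinates and bits by

$$\hat y=\alpha-\{-\chi\},\qquad \hat\sigma_s=\mathbf 1[\hat y_s>0].$$

*The mean field.* If $\chi$ is uniform on the torus, the $\hat y_s$ are independent and uniform on $(\alpha_s-1,\alpha_s]$. The bits then have law $\pi_\sigma$, and

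$$\mathbb E[\hat y\mid\hat\sigma]=\alpha-\tfrac12\mathbf 1+\tfrac12(\hat\sigma-\alpha).$$

Substitution shows that the mean of $F(t,V,\hat y,\hat\sigma)$ is the right side of (3).

*The predicted sum.* The function $F$ is affine in $y$, and its dependence on the bits can be written multilinearly. So $F(t,V(t),\hat y,\hat\sigma)$ is a finite combination of products with one factor from $\{1,\hat y_s,\hat\sigma_s,\hat\sigma_s\hat y_s\}$ for each $s$. Its coefficients are bounded and Lipschitz in $t$. With $u=\{-\chi_s\}$ and $u'=\{-\chi_s-\alpha_s\}$, we have

$$\hat y_s=\alpha_s-u,\qquad \hat\sigma_s=\hat y_s+u',\qquad 2\hat\sigma_s\hat y_s=\hat\sigma_s+\hat y_s^2-u'^2 .$$

Each factor is thus a combination of $1,u,u^2,u',u'^2$. Each resulting product is a monomial in the fractional parts of a vector of the form in Lemma 9. Consequently, for all $k'\le k$ in the run,

$$\eta\sum_{k'\le l<k}F(\tau_l,V(\tau_l),\hat y_l,\hat\sigma_l)=V(\tau_k)-V(\tau_{k'})+O(\varepsilon_\eta). \tag{16}$$

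*The actual sum.* Put $\delta_k=\|V_k-V(\tau_k)\|$. Since $y_k=LV_k-U_k$,

$$w_k=\kappa_k-\chi(\tau_k)+O(\delta_k). \tag{17}$$

Call $k$ *ambiguous* if some component of $\chi(\tau_k)$ or $\chi(\tau_k)+\alpha(\tau_k)$ lies within $C_*(\delta_k+\eta)$ of an integer. Here $C_*$ is a large constant.

At any other index, trapping and (17) force $\kappa_k=\lceil\chi(\tau_k)\rceil$. Hence $y_k=\hat y_k+O(\delta_k)$. Since $\hat y\equiv\chi+\alpha$ modulo one, the sign test in (7) then gives $\sigma_k=\hat\sigma_k$. At ambiguous indices we use only that $F$ is bounded. Equations (8) and (16) give

$$\delta_k\le\delta_{k'}+C\varepsilon_\eta+C\eta\sum_{k'\le l<k}\big(\delta_l+\mathbf 1[l\text{ is ambiguous}]\big). \tag{18}$$

Take a stretch of duration at most $T_0$ starting at $k'$, and let $\delta^*$ be the maximum of $\delta_l$ on it. At an ambiguous index, $-\chi$ or $-\chi-\alpha$ lies in one of boundedly many boxes of volume $O(\delta^*+\eta)$. Lemma 9 is uniform over boxes, so

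$$\eta\,\#\{\text{ambiguous steps in the stretch}\}\le CT_0(\delta^*+\eta)+C\varepsilon_\eta .$$

Thus (18) gives $\delta^*\le\delta_{k'}+C\varepsilon_\eta+CT_0\delta^*$. Choose $T_0$ with $CT_0\le\frac12$ and iterate over boundedly many stretches. This proves $\delta_k=O(\varepsilon_\eta)$. Trapping and (17) give the rest of (14).

The steps with $\sigma_l\ne\hat\sigma_l$ now have total duration $O(\varepsilon_\eta)$. Applying the argument for (16) to $Df_\sigma$ in place of $F$ proves (15). ∎

## C Proof of the response theorem

### C.1 Counts and endpoint

By Lemmas 6 and 8, we can choose $M$ and $\Lambda$ with the following property. Outside the junction windows and the intervals $|t-t_j|\le\Lambda\sqrt\eta$ around tangencies, all steps are regular and all states are trapped. Every larger $M$ also works.

For fixed $M$, the quantities $V$, $\xi_k$, and $e_N$ are bounded on $K$. This follows along the recursion from $\|\lceil\chi\rceil-c\|\le C(1+\|V\|)$.

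After each junction window, let $\kappa_k$ count the active steps of the sliding guards since $k^+$, and put $U_k=\kappa_k-c(\tau_k)$. We show inductively that $V_k=V(\tau_k)+O(\varepsilon_\eta)$ between the knot neighborhoods. Lemma 10 propagates this estimate along each segment, so it remains to pass the knots.

The error constants below do not depend on the margin. The finitely many lower bounds needed on $\mu_N/\varepsilon_\eta$ are therefore met by one constant $C_1$.

**Junction.** By (14) and the margin, $\kappa_{k^-}=\lceil\chi(\tau_{k^-})\rceil$. Hence

$$(\theta_{k^-}-x_j)/\eta=\xi_{k^-}+O(\varepsilon_\eta).$$

For $j=0$ this holds with no error. Whenever this estimate holds at an index $k$ in the window,

$$g_s(\theta_k)/\eta=n_s^\top\xi_k+O(\varepsilon_\eta),\qquad s\in\mathcal B_j .$$

The margin makes the actual and frozen masks agree. The next step then adds an error $O(\eta)$. After at most $2M$ steps, we obtain

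$$V_{k^+}=E_{k^+}=V(t_j^+)+O(\varepsilon_\eta)=V(\tau_{k^+})+O(\varepsilon_\eta).$$

**Graze.** Let $k_0$ be the first irregular step near $t_j$. Lemma 10 applies up to $k_0$. Since $\sqrt\eta\le\varepsilon_\eta$, it gives $V_{k_0}=V(t_j^-)+O(\varepsilon_\eta)$. Put $\lambda=\ell_s^\top V(t_j^-)$ and $p=\max\{0,\lceil\lambda\rceil\}$, and apply Lemma 7 with $2\Lambda$.

If $p_k=p$, then $\lambda-p_k\le-\mu_N$, and (12) makes the guard negative. If $p_k<p$, then $\lambda-p_k\ge\mu_N$. On the first $p$ steps after $t_j$, we have $g_s(x(\tau_k))=O(\eta^2)$, because $g_s\circ x$ has a Lipschitz derivative that vanishes at $t_j$. On those steps, (12) makes the guard positive as long as $p_k<p$.

Exactly $p$ active steps therefore occur, and (11) gives (4) with error $O(\varepsilon_\eta)$.

**Release.** The first irregular step $k_0$ is within $\eta$ of $t_j$. Since $\alpha_s=O(\eta)$ there, both $c_s$ and $\chi_s$ change by $O(\eta)$ between $\tau_{k_0}$ and $t_j$. By (14) and the margin, $\kappa_{k_0,s}=\lceil\chi_s(t_j)\rceil$.

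Removing $s$ from the decomposition of $E_{k_0}$ adds $\Delta_sU_{k_0,s}$ to $V_{k_0}$. The new value is $V(t_j^+)+O(\varepsilon_\eta)$. Moreover,

$$\ell_s^\top V(t_j^+)=\chi_s(t_j)-\lceil\chi_s(t_j)\rceil\le-\mu_N .$$

By (12), guard $s$ is inactive for the rest of the passage. Equation (11) carries the estimate to its end.

**Endpoint.** By (14) and the margin, $\kappa_N=\lceil\chi(T)\rceil$. Thus

$$E_N=V_N+\Delta U_N=e_N(z)+O(\varepsilon_\eta).$$

All the counts have been identified along the way, so (i) is proved. Part (iii) follows from Lemma 9.

### C.2 The exceptional proposals

Fix one test and the outcomes of all earlier tests. The clocks $c$ do not depend on $z$, and every preceding knot update is then a translation. Thus $V$ and $\xi_k$ are affine in $z$. Their linear part is the solution $J$ of $\dot J=(A+\Gamma L)J$, $J(0)=I$, at the relevant time.

The tested quantity has gradient $J^\top\ell_s$ or $J^\top n_s$. Its norm is bounded above and away from zero, because $J$ and $J^{-1}$ are bounded.

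For each $N$, every ceiling takes boundedly many values on $K$. There are therefore boundedly many histories of outcomes. The set $\{\mu_N<\mu\}\cap K$ lies in boundedly many slabs of width $O(\mu)$, so it has measure $O(\mu)$.

On $\{\mu_N<C_1\varepsilon_\eta\}$, Lemma 8 bounds the remainder by $O(\eta)$. Together with (i), this proves (ii). ∎

### C.3 Proof of Corollary 3

Apply the theorem to the closed unit neighborhood of $K$. Discard the points with $\mu_N(z)<C(\zeta+\varepsilon_\eta)$, where $C$ is large. They have measure $O(\zeta+\varepsilon_\eta)$.

For any remaining $z$, induction over the tests shows that $z\pm\zeta v$ have the same outcomes as $z$, with margins at least $C_1\varepsilon_\eta$. Hence

$$e_N(z+\zeta v)-e_N(z-\zeta v)=2\zeta J_{\rm cell}v .$$

Equation (5) and Taylor's formula for $q$ give the response.

The AD product satisfies $J_{k+1}=(I+\eta Df_{\sigma_k}(\theta_k))J_k$. It is bounded and has increments $O(\eta)$. The knot neighborhoods have total duration $O(\varepsilon_\eta)$, so (15) holds along the whole path. Summation by parts gives

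$$J_k=I+\eta\sum_{l<k}A(\tau_l)J_l+O(\varepsilon_\eta).$$

Gronwall's inequality yields $J_N=J_{\rm AD}+O(\varepsilon_\eta)$. ∎

## D Shallow ReLU networks

*Proof of Proposition 1.* At a point where the guards in $\mathcal B$ vanish, the network outputs do not depend on their bits. Differentiating the regional loss gives

$$f_\sigma=f_0-\sum_{s\in\mathcal B}\lambda_s\sigma_sn_s .$$

Also $n_{ir}^\top n_{i'r'}=\mathbf 1[r=r']\,u_i^\top u_{i'}$. This proves the decoupling claim.

By (S), the outgoing ray solves (2), so only uniqueness is at issue. In case (c), every solution immediately enters the same open sign region and stays there. In case (b), the right side of (2) is the negative subdifferential of the convex function

$$\xi\longmapsto-f_0^\top\xi+\sum_s\lambda_s\operatorname{ReLU}(n_s^\top\xi).$$

Monotonicity of the subdifferential gives uniqueness.

In case (a), denote the new guard by $*$ and orient it so that $n_*^\top\dot x(t_j^-)>0$. Reorientation does not change $\lambda_*$. By (b), we may assume $\lambda_*<0$. Every solution satisfies

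$$\xi'=\dot x(t_j^-)+\sum_{s\in\mathcal A_{j-1}}\lambda_s(\alpha_s-h_s)n_s+|\lambda_*|h_*n_* .$$

Here each $h_s\in[0,1]$, including $h_*$, equals $\mathbf 1[n_s^\top\xi>0]$ whenever $n_s^\top\xi\ne0$.

The sliding normals are orthogonal to each other and to $\dot x(t_j^-)$. If $n_s^\top n_*\ge0$, then $n_s^\top\xi$ increases whenever it is negative, so it stays nonnegative. Likewise it stays nonpositive if $n_s^\top n_*\le0$. Thus $(n_s^\top n_*)(n_s^\top\xi)\ge0$ for every sliding $s$.

Let $n_\perp$ be the component of $n_*$ orthogonal to the sliding normals. Then

$$n_*^\top\xi(u)\ge n_\perp^\top\xi(u)\ge u\,n_*^\top\dot x(t_j^-)>0\qquad(u>0).$$

Hence $h_*=1$. With this bit fixed, the inclusion is again the subgradient flow of a convex function, and its solution is unique. ∎

## E Sharpness of the remainder

### E.1 The remainder as a sawtooth sum

Assume $\Phi(0)=0$, $\Phi'(0)=\frac12$, $0<\Phi'<1$, and $z=(0,\frac18,0)$. The reference path is $(t,\Phi(t),\int_0^t\Phi)$. It starts on an attracting surface, so (J) holds at $t_0$. Put

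$$\psi_k=N\Phi(k/N)-\tfrac18,\qquad S_N=\sum_{k=0}^{N-2}\big(\lceil\psi_k\rceil-\psi_k-\tfrac12\big).$$

Suppose none of these $\psi_k$ is an integer. If $\kappa_k$ counts the active steps before $k$, then step $k$ is active exactly when $\kappa_k<\psi_k$. Since $0<\psi_{k+1}-\psi_k<1$, induction gives $\kappa_{k+1}=\lceil\psi_k\rceil$. By the trapezoidal rule,

$$\theta_{N,3}=\eta^2\sum_{k=0}^{N-1}\big(\tfrac18+\kappa_k\big)=\int_0^1\Phi+\eta\big(\tfrac12-\tfrac32\Phi(1)\big)+\eta^2S_N+O(\eta^2).$$

In the recursion, $V_1=0$, $V_2$ is constant, $V_3(0^+)=0$, and (3) gives $\dot V_3=\frac12-\frac32\Phi'$. Therefore

$$r_N=\eta^2S_N+O(\eta^2). \tag{19}$$

The tests in the initial window lie in $\frac12\mathbb Z-\frac18$, so their absolute values are at least $\frac18$. Modulo one, the final ceiling argument is $b_N+O(\eta)$, where

$$b_N=N\Phi(1)-\Phi'(1)-\tfrac18 .$$

### E.2 Proof of Proposition 4

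**Part (a).** The set

$$\mathcal X=\{\Phi\in C^2[0,1]:\Phi(0)=0,\ \Phi'(0)=\tfrac12,\ \Phi'<1,\ \Phi''>0\}$$

is a nonempty open subset of a complete affine space. Let $\mathcal G_n$ consist of the $\Phi\in\mathcal X$ for which some $N\ge n$ has no integer $\psi_k$ and satisfies

$$|S_N|>2N^{2/3}/\log N,\qquad \|b_N\|_{\mathbb T}>\tfrac14 .$$

Each $\mathcal G_n$ is open. By Baire's theorem and (19), it suffices to prove density.

Fix $\Phi\in\mathcal X$ and a large $N$. Adding an $O(1/N)$ multiple of $t^2$, we may assume $b_N\equiv\frac12$ modulo one. Put $Q=\lfloor N^{1/3}\rfloor$. Below, $c$ and $C$ are positive constants depending only on the original $\Phi$.

By the equidistribution of Farey fractions, the interval $\Phi'([\frac14,\frac34])$ contains at least $cQ^2$ reduced fractions $p/q$ with $Q\le q\le2Q$. They are $1/(4Q^2)$-separated. For each, solve $\Phi'(t)=p/q$ and put $k=\lfloor Nt\rfloor$. These indices are $cQ$-separated, and

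$$\psi_{k+l}=\psi_k+lp/q+O(Q^2/N),\qquad 0\le l<q .$$

Modulo one, $lp/q$ runs through all multiples of $1/q$. Hence some $\psi_{k+l}$ is within $C/Q$ of an integer.

Fix a large $B$. By thinning, retain at least $cQ^2/B$ such indices that are $2BQ$-separated. At each, add to $\Phi$ a smooth bump of half-width $BQ/N$ and height at most $C/(QN)$, chosen to make the corresponding $\psi$ an integer. The supports are disjoint and avoid $0$ and $1$. The total perturbation has $C^2$ norm at most

$$\frac C{QN}\Big(\frac N{BQ}\Big)^2\le\frac{C}{B^2}.$$

Finally add $\pm\lambda t^2$, with $\lambda>0$ very small. No $\psi_k$ is then an integer, and the condition on $b_N$ persists. As $\lambda\downarrow0$, the difference between the two values of $S_N$ tends to the number of $\psi_k$ that were integers. One of the two choices therefore has $|S_N|\ge cQ^2/(3B)$.

This exceeds $2N^{2/3}/\log N$ for large $N$. Choosing first $B$, then $N$, then $\lambda$ proves density.

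**Part (b).** The path is $(t,0,0)$ and grazes at $t=\frac12$. There $\ell^\top V=\frac12$, so (4) changes $V_2$ from $-\frac12$ to $\frac12$. Since $\dot V_3=V_2$, we get $V_3(1)=0$.

GD takes its only active step at time $\frac12-\sqrt{\eta/2}+O(\eta)$. Its second coordinate is $-\eta/2$ before that step and $\eta/2$ afterwards. Summing gives $\theta_{N,3}=\eta\sqrt{\eta/2}+O(\eta^2)$.

**Part (c).** All tests lie in $\frac12\mathbb Z-\frac18$. The values $\lceil\psi_k\rceil-\psi_k$ alternate between $\frac18$ and $\frac58$. Thus $S_N=-N/8+O(1)$, and (19) completes the proof. ∎
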